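# How well independent set is approximated in terms of both order and degree

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. Reducing satisfiability to local linear tests
3. An XOR lemma for Gowers norms
4. Hardness for growing degree
5. A nearly matching algorithm
6. Induced subgraphs, chromatic sum and coloring

#### Résumé

Soient $n$ l'ordre d'un graphe, $\Delta$ une borne sur son degré et $\tau=\min\{\log n/\log(n/\Delta),\sqrt{\log n}\}$. Le stable maximum pondéré est approximable à rapport $\Omega(2^{\tau/50}/\Delta)$ en temps $n^{O(\tau)}$. Si NP n'admet pas d'algorithmes probabilistes quasi polynomiaux, alors, pour tout $\epsilon>0$ et toute borne $\Delta(n)$ assez grande et efficacement calculable, le rapport $2^{\tau(\log\Delta)^\epsilon}/\Delta$ est hors d'atteinte en temps quasi polynomial, même sans poids.

#### Abstract

Demange and Paschos proposed to express approximation ratios for independent set through the order $n$ and the maximum degree $\Delta$ together. We give nearly matching bounds of this kind for quasi-polynomial time. Set $\tau=\min\{\log n/\log(n/\Delta),\sqrt{\log n}\}$. Maximum-weight independent set is approximable within $\Omega(2^{\tau/50}/\Delta)$ in time $n^{O(\tau)}$.

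Now assume that NP has no randomized quasi-polynomial time algorithms. Then, for every $\epsilon>0$ and every efficiently computable degree bound with $\Delta_0(\epsilon)\le\Delta(n)<n$, no such algorithm achieves ratio $2^{\tau(\log\Delta)^\epsilon}/\Delta$, even without weights. In particular, from large constant degree up to $\Delta=n^{1-\epsilon}$, the ratio of the greedy algorithm cannot be improved by a factor $2^{(\log\Delta)^\epsilon}$. Corresponding bounds hold for maximum $l$-colorable induced subgraph with $l$ fixed, and for chromatic sum.

For $a,b\in(0,1)$, graphs with chromatic number at most $2^{(\log n)^a}$ can be distinguished in quasi-polynomial time from graphs with independence number at most $2^{(\log n)^b}$ when $a+b<1$. Under the same assumption they cannot when $a+b>1$. The main tool is an XOR lemma for Gowers norms, which yields short probabilistically checkable proofs with error $2^{-t}$ and $t^\epsilon$ free bits for growing $t$.

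**Keywords:** independent set, maximum degree, hardness of approximation, free bits, Gowers norm, chromatic sum, coloring.

## 1 Introduction

### 1.1 The setting and the problems considered

We consider the following problems on a graph $G=(V,E)$ of order $n$ and maximum degree at most $\Delta$, where $1\le\Delta<n$. A prefix W denotes the version with non-negative vertex weights $w_v$.

- **Maximum independent set (IS).** Find a largest set of pairwise non-adjacent vertices.
- **Maximum induced subgraph with property $\pi$.** Find a largest vertex set inducing a graph that satisfies $\pi$. Here $\pi$ is hereditary, that is, closed under taking induced subgraphs.
- **Minimum chromatic sum (CHS).** Color $G$ properly with positive integers so as to minimize the sum of the colors of the vertices.

An approximation ratio is the value found divided by the optimum, so it is at most 1 for a maximization problem. Logarithms are binary. We use the following notation.

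- $\alpha(G)$, $\alpha_w(G)$: the optima of IS and WIS.
- $\chi(G)$: the chromatic number.
- $\chi_f(G)$: the least $k$ such that some random independent set contains each vertex with probability at least $1/k$. One has $n/\alpha\le\chi_f\le\chi\le(1+\ln n)\chi_f$.
- $\tau$: the quantity $\min\{\log n/\log(n/\Delta),\sqrt{\log n}\}$, which is at least 1.

A task is called **hard** if a bounded-error randomized quasi-polynomial time algorithm for it would imply $\mathbf{NP}\subseteq\mathbf{BPTIME}(2^{(\log n)^{O(1)}})$. A **degree bound** is an integer function $\Delta(n)<n$ computable in time polynomial in $n$. Inequalities imposed on it need only hold for large $n$.

### 1.2 Contributions and earlier work

The greedy algorithm finds an independent set of weight at least $w(V)/(\Delta+1)$ ([9, theorem 8]), so it has ratio $1/(\Delta+1)$. Call $g$ the *gain* of a ratio $g/\Delta$. Demange and Paschos [9] sought gains that remain valid when $\Delta$ grows with $n$, and suggested using both parameters at once. Their main ratio for WIS is of order $\min\{\log n/(\Delta\log\log n),n^{-4/5}\}$. This raises the question of how large the gain can be for a given pair $(n,\Delta)$.

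The two ends of the range are known to behave differently.

For constant $\Delta$, the best gain is about $\log^2\Delta$. Bansal, Gupta and Guruganesh [4] reach it, up to $\log\log\Delta$ factors, in time exponential in $\Delta$. Trevisan [25] showed that gain $2^{C\sqrt{\log\Delta}}$ is out of reach for some constant $C$. This was lowered to $O(\log^4\Delta)$ by Chan [8], and to $O(\log^2\Delta)$ in [2, 6]. The polylogarithmic bounds use long codes, and only apply to constant or very slowly growing $\Delta$ (see the discussion in [4]).

For $\Delta$ close to $n$, larger gains are possible. Feige [11] obtains about $\log^3n$ in polynomial time, and Lovett [20] recently obtained $2^{\Omega((\log n)^{1/3})}$ in quasi-polynomial time. Strengthening Håstad's theorem [16], Khot and Ponnuswami [19] showed that gain $2^{(\log n)^{3/4+\epsilon}}$ is hard.

In between, degree reduction excludes gain $\Delta^\epsilon$ (see [7]). The reductions of [19, 25] rest on the graph test of Samorodnitsky and Trevisan [23], which spends about $\sqrt t$ free bits for error $2^{-t}$. They therefore do not go below gain $2^{\sqrt{\log\Delta}}$.

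Our main result (theorem 5) covers the whole range:

> *Gain $\Omega(2^{\tau/50})$ is achievable for WIS in time $n^{O(\tau)}$. For every $\epsilon>0$ and every degree bound $\Delta\ge\Delta_0(\epsilon)$, gain $2^{\tau(\log\Delta)^\epsilon}$ is hard for IS.*

Under the complexity assumption, the best gain in quasi-polynomial time is thus as follows, with or without weights.

| Degree bound | Best gain |
|---|---|
| $\Delta\to\infty$ and $\Delta\le n^{1-\delta}$, for fixed $\delta>0$ | $2^{(\log\Delta)^{o(1)}}$ |
| $\Delta=n/2^{(\log n)^b}$, for $1/2\le b<1$ | $2^{(\log n)^{1-b+o(1)}}$ |
| $\Delta\ge n/2^{\sqrt{\log n}}$ | $2^{(\log n)^{1/2+o(1)}}$ |

So gains of the kind found by Lovett are confined to degree $n^{1-o(1)}$. The factor $(\log\Delta)^\epsilon$ in the exponent remains: we do not decide whether the gain is polylogarithmic at $\Delta=\sqrt n$, and for constant $\Delta$ the bounds of [2, 6, 8] are sharper than ours.

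The principal contribution is the hardness result. We replace the graph test by the complete $d$-partite hypergraph test. Samorodnitsky and Trevisan [23, 24] showed that hypergraph tests are governed by Gowers norms and are fooled by low-degree polynomials. Long codes overcome this obstacle [8, 24], but are far too long for our purpose. We take a direct sum of many copies of one small test, as Chan [8] does, and design that test so that the Gowers norm of *every* proof decays exponentially in the number of copies. No inverse theorem for Gowers norms is needed.

Section 2 prepares a homogeneous linear problem, and section 3 proves the decay. Section 4 builds the proof system and the graphs. Section 5 sharpens Lovett's algorithm and proves the main result. Section 6 treats the other problems.

## 2 Reducing satisfiability to local linear tests

In sections 2 to 4 the input is a formula of large size $\nu$, and "polylog" means $(\log\nu)^{O(1)}$. A distribution is *explicit* if it can be listed in time $2^{\mathrm{polylog}}$ and its non-zero probabilities are at least $2^{-\mathrm{polylog}}$.

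### 2.1 A code with many light words or none

We use the hardness of the minimum distance problem, due to Dumer, Micciancio and Sudan [10], in the deterministic form of [1]. There are a constant $\gamma>1$ and a polynomial reduction that maps a formula to a binary linear code and an integer $w_0$. The minimum distance is at most $w_0$ if the formula is satisfiable, and at least $\gamma w_0$ otherwise.

**Lemma 1.** *In randomized time $2^{\mathrm{polylog}}$ one can compute a binary linear code $\mathcal C$, with coordinates indexed by $\{0,1\}^N$ and $N=O(\log^2\nu)$, such that the following holds with probability $1-o(1)$.*

1. *(Yes-case.) If the formula is satisfiable, there is a non-empty multiset $Z$ of codewords, all with $z_0=1$, such that $\Pr_{z\in Z}[z_b=1]\le3/\nu$ for every $b\ne0$.*
2. *(No-case.) Otherwise, every non-zero codeword has weight at least $2^N/4$.*

**Proof.** Minimum distance is multiplicative under tensor products. A tensor power of order $O(\log\nu)$ therefore gives a gap of $w$ against $\nu w$. Take the direct sum of $\nu^2$ copies of this code. Let $N'=2^{O(\log^2\nu)}$ be its length, and choose $N$ with $1000N'\le2^N<2000N'$.

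Let $\mathcal C$ be the image of the direct sum under the following random linear map. Output coordinate $0$ is the sum of a uniformly random set of input coordinates. Every other output coordinate is the sum of a random set containing each input coordinate with probability $1/(2\nu w)$. All choices are independent.

If the formula is unsatisfiable, each coordinate of the image of a non-zero word equals 1 with probability at least $(1-e^{-1})/2>0.31$. By Hoeffding's inequality, the image has weight below $2^N/4$ with probability at most $e^{-7N'}$. A union bound gives item 2.

If it is satisfiable, there are $\nu^2$ non-zero words of weight at most $w$ with disjoint supports. Their images are independent. At a coordinate $b\ne0$, each image equals 1 with probability at most $1/(2\nu)$, so more than $\nu$ of them do with probability at most $e^{-\nu/6}$. With probability $1-o(1)$ this happens for no $b\neq0$, and at least $\nu^2/3$ images have $z_0=1$. These images form $Z$. ∎

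From now on we assume that the conclusion of lemma 1 holds.

### 2.2 Testing that a linear form vanishes

Let $\mathcal C^*$ be the space of linear forms on $\mathcal C$, and let $e_b$ be the form $z\mapsto z_b$. The forms $e_b$ with $b\ne0$ are called *noise forms*.

An *assignment* is any map $\sigma:\mathcal C^*\to\mathbb F_2$ with $\sigma(0)=0$. A *test* over a set $X\subseteq\mathcal C^*$ is either a pair $(h,y)\in X^2$ or a noise form $e$. The assignment *violates* $(h,y)$ if $\sigma(h+y)\ne\sigma(h)+\sigma(y)$. It violates $e$ if $\sigma(e)=1$.

The next lemma is an instance of the sum-check method [21]. We need the following low-degree test ([14, theorem 7]). Let $\mathbb F$ be a finite field with $|\mathbb F|\ge C_0D$, where $C_0$ is an absolute constant. Suppose that a function $f$ on $\mathbb F^{M}$ and univariate polynomials $P_{\xi,\xi'}$ of degree at most $D$ satisfy
$$\Pr_{\xi,\xi',t}[P_{\xi,\xi'}(t)\ne f(\xi+t\xi')]\le\delta\le1/16.$$
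Then $f$ differs from some polynomial of total degree at most $D$ on at most a $2\delta$ fraction of the points.

**Lemma 2.** *In time $2^{\mathrm{polylog}}$ one can construct a set $X\subseteq\mathcal C^*$ containing $0$ and $e_0$, and explicit distributions $\mathcal T_x$, $x\in X$, on tests over $X$, such that for some $L=\mathrm{polylog}$:*

1. *$\mathcal T_x$ gives probability at least $1/L$ to the pair $(0,x)$;*
2. *in the no-case, every assignment with $\sigma(x)=1$ violates a test drawn from $\mathcal T_x$ with probability at least $1/L$.*

**Proof.** Put $D=3N$. Take a field $\mathbb F$ of size $2^\kappa=\Theta(D)$ with $2^\kappa\ge\max\{C_0,4\}D$, and fix a basis of $\mathbb F$ over $\mathbb F_2$ that contains 1. Let $A$ be a $2^N\times2^N$ parity-check matrix of $\mathcal C$. Write $\hat A$ and $\hat z$ for multilinear extensions. For $z\in\mathcal C$, define polynomials of degree at most $D$ in $(a,u)\in\mathbb F^N\times\mathbb F^N$ by
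$$P_*(a,u)=\hat z(u),\qquad P_j(a,u)=\sum_{b\in\{0,1\}^{N-j}}\hat A(a,u_1,\dots,u_j,b)\,\hat z(u_1,\dots,u_j,b)\quad(0\le j\le N).$$
Let $u^{j,c}$ be $u$ with its $j$th entry replaced by $c$. For $1\le j\le N$,
$$\begin{aligned}
P_*(a,u)&=(1+u_j)P_*(0,u^{j,0})+u_jP_*(0,u^{j,1}),& P_N(a,u)&=\hat A(a,u)P_*(0,u),\\
P_{j-1}(a,u)&=P_j(a,u^{j,0})+P_j(a,u^{j,1}),& P_0(a,u)&=0.
\end{aligned}\tag{1}$$
Fix a set $S$ of $D+1$ non-zero field elements, with Lagrange polynomials $\lambda_s$. Every $P_i$ also satisfies
$$P_i(\xi+t\xi')=\sum_{s\in S}\lambda_s(t)P_i(\xi+s\xi').\tag{2}$$

Each of the $\kappa$ coordinates of a value $P_i(\xi)$ is a linear form in $z$, which we call an *atom*. Let $X$ consist of all sums of at most $R=(D+2)\kappa$ atoms. Then $|X|\le2^{\mathrm{polylog}}$.

An assignment $\sigma$ defines functions $\tilde P_i:\mathbb F^{2N}\to\mathbb F$, by replacing each atom with its value under $\sigma$. Note that $\tilde P_*(0,b)=\sigma(e_b)$ for $b\in\{0,1\}^N$.

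An instance of (1) or (2) splits into $\kappa$ relations $y_1+\dots+y_r=0$ between atoms, with $r\le R$. To *check* the instance, choose one of these relations and an index $i\le r$ at random, and output the pair $(y_1+\dots+y_{i-1},y_i)$. For an empty relation, output $(0,0)$. If the functions $\tilde P$ fail the instance, then by telescoping $\sigma$ violates this pair with probability at least $1/(\kappa R)$.

Write $x=y_1+\dots+y_r$ as a sum of at most $R$ atoms. Let $\mathcal T_x$ be the uniform mixture of the pair $(0,x)$ and the following polylog many procedures.

- (a) For each $i\le r$, output $(y_1+\dots+y_{i-1},y_i)$.
- (b) For each $P_i$, check (2) at uniform $\xi,\xi',t$.
- (c) For each identity in (1), check it at a uniform point.
- (d) Output $e_b$ for a uniform $b\ne0$. We regard this as using the value $P_*(0,b)$.
- (e) For each value $P_i(\xi)$ used in (a), (c) or (d), check (2) with $t=0$ and uniform $\xi'$. Here $\xi$ has the distribution that it has in that procedure.

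Put $\delta=1/(100D)$, and suppose that $\sigma$ violates $\mathcal T_x$ with probability less than $1/L$. For a large enough $L=\mathrm{polylog}$, no pair in (a) is violated, each equation in (b), (c) and (e) fails with probability less than $\delta$, and $\Pr_{b\neq0}[\sigma(e_b)=1]<\delta$.

By (b), each $\tilde P_i$ is $2\delta$-close to a polynomial $Q_i$ of degree at most $D$. If $\tilde P_i(\xi)\ne Q_i(\xi)$, the equation in (e) fails with probability at least $1-2\delta(D+1)\ge1/2$ over $\xi'$. Hence the values used in (a) agree with the $Q_i$, and each value used in (c) or (d) agrees except with probability $2\delta$.

The $Q_i$ thus satisfy each identity in (1) on at least a $1-7\delta$ fraction of the points. These identities have degree at most $2D$, so by the Schwartz–Zippel lemma they hold everywhere. It follows that $Q_*$ is the multilinear extension of a vector $\zeta\in\mathbb F^{\{0,1\}^N}$ with $A\zeta=0$.

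Each of the $\kappa$ binary components of $\zeta$ is a codeword. By (d), its weight is at most $3\delta2^N+1<2^N/4$. In the no-case this forces $\zeta=0$, and then (1) gives $Q_i=0$ for all $i$. Therefore $\sigma(y_1)=\dots=\sigma(y_r)=0$, and (a) gives $\sigma(x)=0$. ∎

## 3 An XOR lemma for Gowers norms

### 3.1 Statement

Let $H$ be a finite vector space over $\mathbb F_2$ and $\Omega$ a finite probability space. For real functions $g_\omega$ on $\Omega\times H$, indexed by $\omega\in\{0,1\}^j$, set
$$\langle(g_\omega)\rangle_j=\mathop{\mathbb E}_{\theta\in\Omega}\ \mathop{\mathbb E}_{t,t_1,\dots,t_j\in H}\ \prod_\omega g_\omega\Big(\theta,t+\sum_i\omega_it_i\Big),\qquad\|g\|_j=\langle g,\dots,g\rangle_j^{1/2^j}.$$
When $\Omega$ is a point, this is the Gowers $U^j$ norm [15]. The form $\langle\cdot\rangle_j$ is multilinear and invariant under the symmetries of the cube. The Gowers–Cauchy–Schwarz inequality, followed by Hölder's inequality on $\Omega$, gives
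$$|\langle(g_\omega)\rangle_j|\le\prod_\omega\|g_\omega\|_j.\tag{3}$$

Let $\mathcal C^+=\mathcal C^*\oplus\mathbb F_2$ be the space of affine forms on $\mathcal C$. A function of $x\in\mathcal C^+$ is *odd* if it changes sign when $x$ is replaced by $x+1$. A *table* of dimension $j$ is a map $\varphi:\mathbb F_2^j\to\mathcal C^+$.

**Theorem 1.** *Fix $d\ge2$ and put $U=\mathbb F_2^d$. One can construct an explicit distribution $\mathcal D$ on tables of dimension $d$, and a number $c\ge1/\mathrm{polylog}$, with the following properties.*

1. *In the yes-case, for every $\varphi$ in the support of $\mathcal D$, the map $u\mapsto\varphi(u)(z)$ is linear for all but a $3/\nu$ fraction of $z\in Z$.*
2. *In the no-case, let $Y$ be a finite vector space over $\mathbb F_2$, and let $f:(\mathcal C^+)^m\times Y\to[-1,1]$ be odd in each of its first $m$ arguments. For independent $\varphi_1,\dots,\varphi_m\sim\mathcal D$, define $f_\varphi$ on $U^m\times Y$ by $f_\varphi(u,y)=f(\varphi_1(u_1),\dots,\varphi_m(u_m),y)$. Then*
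$$\mathbb E\,\|f_\varphi\|_d^{2^d}\le(1-c)^m.$$

We gain the factor $1-c$ one coordinate at a time. Seen from one coordinate, $f$ assigns to each form $x$ a function $g_x$ of the other coordinates. We therefore need a test that is sound against function-valued assignments, with distances measured in the Gowers norm.

### 3.2 Soundness against function-valued assignments

We need two elementary facts. The first is uniform convexity (compare [17]). If $\|g\|_j,\|g'\|_j\le1$ and $p=2^j$, then
$$\Big\|\frac{g+g'}2\Big\|_j^p+\Big\|\frac{g-g'}2\Big\|_j^p\le1.\tag{4}$$
Indeed, expand both terms by multilinearity. The terms with an odd number of copies of $g'$ cancel. The other $2^{p-1}$ have coefficient $2^{1-p}$, and each is at most 1 by (3).

For the second, define $g\odot g'$ on $(\Omega\times H)\times H$ by $(g\odot g')((\theta,t_1),t)=g(\theta,t)g'(\theta,t+t_1)$. For $j\ge2$,
$$\langle(g_{0\omega}\odot g_{1\omega})_{\omega\in\{0,1\}^{j-1}}\rangle_{j-1}=\langle(g_\omega)\rangle_j,\qquad\|g\odot g'\|_{j-1}\le\|g\|_j\|g'\|_j.\tag{5}$$
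The equality is the definition, and the inequality follows from it and (3).

For tables $\psi,\psi'$ of dimension $j-1$, let $(\psi\,|\,\psi')$ be the table equal to $\psi$ on the face $\omega_1=0$ and to $\psi'$ on the face $\omega_1=1$. The *spike* $[e]$ is the table equal to $e$ at $(1,\dots,1)$ and to $0$ elsewhere.

**Definition 1.** For $x\in X$, the distribution $\mathcal D_1(x)$ is concentrated on the table $(0\,|\,x)$. For $j\ge2$, a table of $\mathcal D_j(x)$ is obtained by first drawing a test from $\mathcal T_x$.

- If the test is a noise form $e$, output the spike $[e]$.
- If it is a pair $(h,y)$, then with probability $1/2$ output $(\psi\,|\,\psi+h)$ with $\psi\sim\mathcal D_{j-1}(y)$. Otherwise output $(\psi\,|\,\psi)$ with $\psi\sim\mathcal D_{j-1}(h)$.

For fixed $j$ these distributions are explicit. By induction, every such table satisfies $\varphi(0)=0$. Moreover, it is a linear map $\mathbb F_2^j\to\mathcal C^*$ to which one noise form has been added on some, possibly empty, set of points.

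For a family $(g_v)$ of functions indexed by forms, write $\langle g\circ\varphi\rangle_j$ for $\langle(g_{\varphi(\omega)})\rangle_j$.

**Lemma 3.** *For every $j\ge1$ there are constants $A_j>0$ and $a_j\in(0,1]$ such that the following holds in the no-case. Let $(g_v)_{v\in\mathcal C^*}$ be functions on any $\Omega\times H$ with $\|g_v\|_j\le1$. Let $x\in X$ and $\delta=1-\mathbb E_{\varphi\sim\mathcal D_j(x)}\langle g\circ\varphi\rangle_j$. Then*
$$\|g_x-g_0\|_j\le A_jL\,\delta^{a_j}.$$

**Proof.** For $j=1$ we have $\|g_x-g_0\|_1^2\le2-2\langle g_0,g_x\rangle_1=2\delta$.

Let $j\ge2$, and put $p=2^j$, $A=A_{j-1}$ and $a=a_{j-1}$. Implicit constants depend only on $j$. By (3), $0\le\delta\le2$. Every table takes the value $0$, so (3) also gives $\|g_0\|_j\ge1-\delta$.

*Step 1: a symmetric form in four arguments.* Let $I(v_1,v_2,v_3,v_4)$ be $\langle g\circ\varphi\rangle_j$ for the table with $v_1,v_2,v_3,v_4$ at the vertices $00\bar0,10\bar0,01\bar0,11\bar0$ and $0$ elsewhere. Here $\bar0$ is the zero vector of length $j-2$. Given $\theta,t_3,\dots,t_j$, put
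$$F_v(t)=g_v(\theta,t)\prod_{(\omega_3,\dots,\omega_j)\ne\bar0}g_0\Big(\theta,t+\sum_{i\ge3}\omega_it_i\Big).$$
Let $u_v(\theta,t_3,\dots,t_j,\eta)$ be the Fourier coefficient of $F_v$ at the character $\eta$ of $H$. It is real. Write $\int$ for expectation over $\theta,t_3,\dots,t_j$ and summation over $\eta$. Averaging over $t,t_1,t_2$ gives
$$I(v_1,v_2,v_3,v_4)=\int u_{v_1}u_{v_2}u_{v_3}u_{v_4}.$$
So $I$ is symmetric, $\int u_v^4\le1$ by (3), and $I(0,0,0,0)=\|g_0\|_j^p\ge1-p\delta$. Also, by (5) and (3),
$$|I(v_1,v_2,v_3,v_4)-I(v_1',v_2',v_3,v_4)|\le\|g_{v_1}\odot g_{v_2}-g_{v_1'}\odot g_{v_2'}\|_{j-1}.\tag{6}$$

*Step 2: the form $I$ nearly passes the tests.* For a test $T$, define
$$\beta(T)=\begin{cases}1-I(y,y+h,0,h)&\text{if }T=(h,y),\\1-I(e,0,0,0)&\text{if }T=e.\end{cases}$$
Let $\delta(T)$ be the expectation of $1-\langle g\circ\varphi\rangle_j$, given that $T$ is the test drawn first in definition 1. Both quantities are non-negative, and $\mathbb E\,\delta(T)=\delta$. For a noise form, $\beta(T)=\delta(T)$.

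For $T=(h,y)$, write $\delta(T)=(\delta_1+\delta_2)/2$ according to the two branches of definition 1. By (5), the induction hypothesis applies to the family $(g_v\odot g_{v+h})_v$ at the form $y$, and to the family $(g_v\odot g_v)_v$ at the form $h$. It gives
$$\|g_y\odot g_{y+h}-g_0\odot g_h\|_{j-1}\le AL\delta_1^a,\qquad\|g_h\odot g_h-g_0\odot g_0\|_{j-1}\le AL\delta_2^a.$$
Using (6), the symmetry of $I$, and (6) again,
$$I(y,y+h,0,h)\ge I(0,h,0,h)-AL\delta_1^a=I(h,h,0,0)-AL\delta_1^a\ge1-p\delta-AL(\delta_1^a+\delta_2^a).$$
By concavity,
$$\bar\beta:=\mathbb E_{T\sim\mathcal T_x}\beta(T)\le(p+1)\delta+2AL\delta^a=O(L\delta^a).\tag{7}$$

*Step 3: extracting assignments.* At each point of the measure space, define an assignment by setting $\sigma(v)=1$ exactly when $u_vu_0<0$.

Fix a test $T$, and consider the four factors $u_v$ in the integral that defines $\beta(T)$. One of them is $u_0$. The mean of their fourth powers minus their product is non-negative everywhere, and has integral at most $\beta(T)$. Where $\sigma$ violates $T$ the product is non-positive, so this difference is at least $u_0^4/4$. Hence
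$$\int_{\sigma\text{ violates }T}u_0^4\le4\beta(T).$$
Averaging over $T$ and using item 2 of lemma 2,
$$\int_{u_xu_0<0}u_0^4\le4L\bar\beta.\tag{8}$$
Item 1 of lemma 2 gives $I(x,x,0,0)\ge1-L\bar\beta$, and therefore
$$\int(u_x^2-u_0^2)^2\le2L\bar\beta.\tag{9}$$

*Step 4: back to the norm.* At every point,
$$|u_x-u_0|\le|u_x^2-u_0^2|^{1/2}+2|u_0|\,\mathbf 1[u_xu_0<0].$$
So (8) and (9) give $\|u_x-u_0\|_{L^4}\le5(L\bar\beta)^{1/4}$. By (3) and Hölder's inequality,
$$\Big\|\frac{g_x+g_0}2\Big\|_j\ge\frac{I(x,0,0,0)+I(0,0,0,0)}2\ge1-\gamma',\qquad\gamma'=p\delta+3(L\bar\beta)^{1/4}.$$
By (7), $\gamma'=O(L^{1/2}\delta^{a/4})$. Finally, (4) gives $\|g_x-g_0\|_j\le2(p\gamma')^{1/p}$. This proves the lemma with $a_j=a/(4p)$. ∎

### 3.3 From one coordinate to many

Let $\mathcal D$ output, with equal probabilities, a table of $\mathcal D_d(e_0)$ or the spike $[e_0+1]$. Put $p=2^d$. In the rest of this section $\Omega$ is a point.

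**Lemma 4.** *There is $c\ge1/\mathrm{polylog}$ such that the following holds in the no-case. Let $(g_x)_{x\in\mathcal C^+}$ be real functions on any $H$, with $g_{x+1}=-g_x$. Define $g^\varphi$ on $U\times H$ by $g^\varphi(u,t)=g_{\varphi(u)}(t)$. Then*
$$\mathop{\mathbb E}_{\varphi\sim\mathcal D}\|g^\varphi\|_d^p\le(1-c)\mathop{\mathbb E}_{\varphi\sim\mathcal D,\ u\in U}\|g_{\varphi(u)}\|_d^p.$$

**Proof.** Write $n_x=\|g_x\|_d$ and $\mathrm{def}(\varphi)=\mathbb E_un_{\varphi(u)}^p-\|g^\varphi\|_d^p$. There are $B=2^{d(d+1)}$ affine maps $\lambda:U\to U$. By the definition of the norm on $U\times H$, $\mathrm{def}(\varphi)$ is the average over these maps of
$$\mathbb E_\omega\,n_{\varphi(\lambda(\omega))}^p-\langle g\circ\varphi\circ\lambda\rangle_d.\tag{10}$$
Each quantity (10) is non-negative, by (3) and the inequality of arithmetic and geometric means. Hence each is at most $B\,\mathrm{def}(\varphi)$.

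Put $\rho=\rho(\varphi)=\sqrt{2B\,\mathrm{def}(\varphi)}$. Taking $\lambda(\omega)=\omega_1u$, and using $\varphi(0)=0$ and (3), we get
$$|n_{\varphi(u)}^{p/2}-n_0^{p/2}|\le\rho\qquad\text{for all }u\in U.\tag{11}$$

Suppose that the lemma fails for some $c\le1/(8B)$. With $J=\mathbb E_{\varphi,u}n_{\varphi(u)}^p$, this means $\mathbb E\,\mathrm{def}(\varphi)<cJ$, so $J>0$. By (11), $J\le2n_0^p+4BcJ$, and so $J\le4n_0^p$. Rescale so that $n_0=1$. Then $\mathbb E\rho\le\sqrt{8Bc}$.

Put $g'_x=g_x/\max\{1,n_x\}$. If $\rho\le1/2$, then (11) and the bound on (10) for the identity map give
$$\langle g'\circ\varphi\rangle_d\ge\frac{(1-\rho)^2-\rho^2/2}{(1+\rho)^2}\ge1-4\rho.$$
If $\rho>1/2$, the lower bound $1-4\rho$ follows from (3). So on each half of $\mathcal D$, the expectation of $1-\langle g'\circ\varphi\rangle_d$ is at most $\delta=8\sqrt{8Bc}$.

On the first half, lemma 3 gives $\|g'_{e_0}-g'_0\|_d\le A_dL\delta^{a_d}$. Since $\|g'_0\|_d=1$, it follows that $\langle g'\circ[e_0]\rangle_d\ge1-A_dL\delta^{a_d}$. The second half gives
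$$\langle g'\circ[e_0]\rangle_d=-\langle g'\circ[e_0+1]\rangle_d\le-1+\delta.$$
These bounds are contradictory when $c$ is a small enough constant times $L^{-2/a_d}$. ∎

**Proof of theorem 1.** Item 1 follows from lemma 1 and the remark after definition 1, since $(e_0+1)(z)=0$ for all $z\in Z$.

For item 2, let $x_i=\varphi_i(u_i)$ with independent uniform $u_i\in U$, and put
$$\Phi_i=\mathbb E\,\big\|f(x_1,\dots,x_i,\varphi_{i+1}(\cdot),\dots,\varphi_m(\cdot),\cdot)\big\|_d^p,$$
where the norm is taken on $U^{m-i}\times Y$. Fix $x_1,\dots,x_{i-1}$ and $\varphi_{i+1},\dots,\varphi_m$, and apply lemma 4 to the $i$th argument with $H=U^{m-i}\times Y$. Averaging gives $\Phi_{i-1}\le(1-c)\Phi_i$. Since $\Phi_m\le1$, we obtain $\Phi_0\le(1-c)^m$. ∎

## 4 Hardness for growing degree

### 4.1 A short proof system with few free bits

A *proof* assigns a bit to each element of a set of *positions*. A *view* prescribes bits at some distinct positions. Views are the accepting configurations of a verifier, as in [12].

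**Theorem 2.** *For every $d\ge2$ there is $\ell=\mathrm{polylog}$, $\ell\ge1$, such that the following holds. Let $r,s$ be positive integers with $K=s^d\ge64$ and $rK\le\sqrt\nu$. There is a distribution on views of size $rK$, samplable in time $2^{\mathrm{polylog}}$, with these properties.*

1. *Choose a random view and a uniform position $q$ in it. The bit prescribed at $q$ is uniform and independent of $q$. The probability $\mu(q)$ of each position is computable in time $2^{\mathrm{polylog}}$, and is at least $1/M$, where $M=r2^{K\ell}$.*
2. *In the yes-case there is a random proof that satisfies each view in the support with probability at least $2^{-rds-1}$.*
3. *In the no-case, for every proof, a random view agrees with it in at least $3/4$ of its positions with probability at most $2^{-rK/8}$.*

For $r=1$, the error is $2^{-\Omega(K)}$, there are $dK^{1/d}$ free bits, and the logarithm of the proof length is linear in $K$. The last point is what allows $\Delta$ to be polynomial in $n$.

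**Proof.** First let $r=1$. Take $\mathcal D$ and $c$ from theorem 1, and put $m=\lceil2^dK/c\rceil$ and $Y=\mathbb F_2^{ds+1}$. A proof is a map $\Pi:(\mathcal C^*)^m\times Y\to\mathbb F_2$. Only the arguments that can be queried below count as positions. Extend $\Pi$ to affine forms by
$$\Pi(x_1+c_1,\dots,x_m+c_m,y)=\Pi(x_1,\dots,x_m,y)+c_1+\dots+c_m\qquad(c_i\in\mathbb F_2).$$

Draw $\varphi_1,\dots,\varphi_m\sim\mathcal D$, and put $\Pi_\varphi(u,y)=\Pi(\varphi_1(u_1),\dots,\varphi_m(u_m),y)$. For $j\in[d]$ and $i\in[s]$, draw uniform bits $b^j_i$ and uniform points $a^j_i\in U^m\times Y$. Condition on the event that the $ds$ components in $Y$ are linearly independent, which has probability at least $1/2$. The view consists of the $K$ equations
$$\Pi_\varphi(a_\iota)=b^1_{\iota_1}+\dots+b^d_{\iota_d},\qquad a_\iota=a^1_{\iota_1}+\dots+a^d_{\iota_d},\qquad\iota\in[s]^d.\tag{12}$$
Each equation prescribes one bit. The positions are distinct because their components in $Y$ are. For general $r$, take $r$ disjoint copies of the set of positions and one independent view in each.

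*Item 1.* Each right-hand side in (12) is uniform and independent of the tables and points. Each $a_\iota$ is uniform on $U^m\times(Y\setminus\{0\})$. So, within one copy, the position has $m$ independent components with an explicit distribution, and one component uniform on $Y\setminus\{0\}$. Since $m\le K\cdot\mathrm{polylog}$, item 1 follows.

*Item 2.* Choose $z\in Z$ uniformly. In each copy choose an independent uniform linear map $\lambda:Y\to\mathbb F_2$, and set $\Pi(x,y)=\sum_ix_i(z)+\lambda(y)$. This randomization follows the idea of Feige and Kilian [13].

Fix a view and random choices that produce it. With probability at least $1-3rm/\nu\ge1/2$ over $z$, the map $\Pi_\varphi$ is linear in all $r$ copies. Given such a $z$, the $rds$ bits $\Pi_\varphi(a^j_i)$ are independent and uniform. They equal the bits $b^j_i$ with probability $2^{-rds}$, and then the view is satisfied.

*Item 3.* Consider one copy, at first without the conditioning, and put $F=(-1)^{\Pi_\varphi}$. For every non-empty $S\subseteq[s]^d$,
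$$\Big|\mathbb E_a\prod_{\iota\in S}F(a_\iota)\Big|\le\|F\|_d.\tag{13}$$
This is the argument of [3] (see also [24]). Choose $\iota\in S$, and fix all points other than $a^1_{\iota_1},\dots,a^d_{\iota_d}$. Every other factor is independent of at least one of these $d$ variables. One application of the Cauchy–Schwarz inequality per variable removes those factors. It bounds the $2^d$th power of the expectation by
$$\mathbb E\prod_{\omega\in\{0,1\}^d}F(t^1_{\omega_1}+\dots+t^d_{\omega_d})=\|F\|_d^{2^d},$$
where the $t^j_0,t^j_1$ are independent and uniform. This proves (13).

By theorem 1, $\mathbb E_\varphi\|F\|_d\le(1-c)^{m/2^d}\le2^{-K}$. By (13) and Fourier inversion, the string $(\Pi_\varphi(a_\iota))_\iota$ takes each value with probability at most $2\cdot2^{-K}$. After the conditioning, the bound is $4\cdot2^{-K}$. Over all copies, each string of $rK$ answers therefore has probability at most $4^r2^{-rK}$.

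Now fix the bits $b^j_i$ in all copies. By Hoeffding's inequality, at most an $e^{-rK/8}$ fraction of all strings agree with the right-hand sides in at least $3/4$ of the places. Finally, $4^re^{-rK/8}\le2^{-rK/8}$ for $K\ge64$. ∎

### 4.2 From views to graphs of prescribed degree

**Theorem 3.** *For every $\epsilon\in(0,1)$ there is $\Delta_0$ such that, for every degree bound with $\Delta_0\le\Delta\le n/2^{(\log n)^\epsilon}$, it is hard to distinguish between the following cases for graphs of order $n$ and maximum degree at most $\Delta$:*
$$\log\chi_f(G)\le(\log\Delta)^\epsilon\,\frac{\log n}{\log(n/\Delta)}\qquad\text{and}\qquad\alpha(G)\le\frac{100\,n\log\Delta}{\Delta}.$$

**Proof.** We sample vertices of the conflict graph of [12], as in [26], and thin out its edges in the spirit of [25].

*Parameters.* Put $d=\lceil4/\epsilon\rceil$ and take $\ell$ from theorem 2. Let $n=2^{\lceil(\log\nu)^C\rceil}$, where the constant $C$ is so large that $\ell\le(\log n)^{\epsilon/4}$. Put $\Delta=\Delta(n)$ and $\Lambda=\log(n/\Delta)\ge(\log n)^\epsilon$.

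Let $K=s^d$ be the largest $d$th power not exceeding $K_0=\min\{\log\Delta,\Lambda/(2\ell)\}$, and put $r=\lceil8\log\Delta/K\rceil$. For large $\Delta_0$ and $\nu$ we have $K\ge K_0/2^d\ge64$ and $rK\le9\log n\le\sqrt\nu$. Moreover,
$$2^{-rK/8}\le1/\Delta,\qquad M\le r2^{\Lambda/2}\le n/\Delta.\tag{14}$$

We have $s\le(\log\Delta)^{\epsilon/4}$. If $K_0=\log\Delta$, then $r=O_\epsilon(1)$. Otherwise $\log n=\Lambda+\log\Delta\le(2\ell+1)\log\Delta$, which gives $\log\Delta\ge\sqrt{\log n}$ and $\ell\le(\log\Delta)^{\epsilon/2}$. In that case $r=O_\epsilon(\ell\log n/\Lambda)$. In both cases, for large $\Delta_0$,
$$rds+1\le(\log\Delta)^\epsilon\log n/\Lambda.\tag{15}$$

*The graph.* For a view $v$, put $p_v(q,b)=1/(rK)$ if $v$ prescribes the bit $b$ at position $q$, and $p_v(q,b)=0$ otherwise. Define
$$W(v,v')=2\sum_q\frac{p_v(q,0)p_{v'}(q,1)+p_v(q,1)p_{v'}(q,0)}{\mu(q)}.$$
Then $W(v,v')>0$ only if the two views conflict, so $W(v,v)=0$. By item 1 of theorem 2, $W\le2M$ and $\mathbb E_{v'}W(v,v')=1$ for every $v$. Consider the following procedure. Its edge probabilities are at most 1 by (14).

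```
BEGIN (*SAMPLE*)
   draw independent views v_1, ..., v_n, one for each vertex;
   join each pair i < j independently with probability Δ·W(v_i,v_j)/(2n);
   call the resulting graph G';
   delete all edges incident to vertices of degree above Δ in G';
   OUTPUT the remaining graph G;
END. (*SAMPLE*)
```

The procedure runs in time $2^{\mathrm{polylog}}$, and $G$ has maximum degree at most $\Delta$.

*Yes-case.* The views satisfied by any one proof form an independent set. Item 2 of theorem 2 gives $\chi_f(G)\le2^{rds+1}$, and (15) applies.

*No-case.* Fix a proof. By item 3 of theorem 2 and (14), the number of $v_i$ that agree with it in at least $3/4$ of their positions is binomial with mean at most $n/\Delta$. It reaches $6n/\Delta$ with probability at most $2^{-6n/\Delta}$. There are at most $2^M\le2^{n/\Delta}$ proofs. So with probability $1-o(1)$, this number is below $6n/\Delta$ for every proof. Fix views with this property.

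Let $S$ be a set of $t=\lceil128n\ln\Delta/\Delta\rceil$ vertices, and let $p_S$ be the average of $p_{v_i}$ over $i\in S$. Consider the proof that puts at each position $q$ a bit $b$ maximizing $p_S(q,b)$. At least half of the views in $S$ disagree with it in more than a quarter of their positions. Hence $\sum_q\min_bp_S(q,b)\ge1/8$. By the Cauchy–Schwarz inequality and $\sum_q\mu(q)=1$,
$$\sum_{i,j\in S}W(v_i,v_j)=4t^2\sum_q\frac{p_S(q,0)p_S(q,1)}{\mu(q)}\ge4t^2\Big(\sum_q\min_bp_S(q,b)\Big)^2\ge\frac{t^2}{16}.$$
So $S$ is independent in $G'$ with probability at most $\exp(-t^2\Delta/(64n))\le\Delta^{-2t}$. There are at most $(en/t)^t\le\Delta^t$ such sets. Thus $\alpha(G')<t$ with probability $1-o(1)$.

Over all the random choices, each degree in $G'$ is binomial with mean below $\Delta/2$. It exceeds $\Delta$ with probability at most $e^{-\Delta/6}$. By Markov's inequality, at most $n/\Delta$ vertices have degree above $\Delta$, except with probability $\Delta e^{-\Delta/6}\le1/10$. In that case
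$$\alpha(G)\le t-1+n/\Delta\le100n\log\Delta/\Delta.$$

Since $n=2^{\mathrm{polylog}}$, a quasi-polynomial distinguishing algorithm would decide satisfiability in randomized time $2^{\mathrm{polylog}}$. ∎

## 5 A nearly matching algorithm

### 5.1 Graphs with large independence number

When $\alpha(G)\ge n/k$, Lovett's theorem 1.2 in [20] yields an independent set of size $n^{\Omega(1/\log^2k)}$ in time $n^{O(\log k)}$. To match theorem 3 we need the exponent $\Omega(1/\log k)$. Conditioning a semidefinite solution and using entrywise powers of its covariance matrix are Lovett's ideas, building on Kelley and Meka [18]. Our change is to measure progress by a single moment, in place of a sequence of thresholds.

**Theorem 4.** *Given $k\ge2$ and a graph with $\alpha(G)\ge n/k$, one can find in deterministic time $n^{O(\log k)}$ an independent set of size at least $\frac15n^{1/(2\log k+3)}$.*

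**Proof.** Put $j=\lceil2\log(2k)\rceil$ and $r=\lfloor\log n/(\log k+3/2)\rfloor$. If $r=0$, one vertex suffices, so assume $r\ge1$.

By solving the Lasserre relaxation (see [20, section 2.3]), one computes in time $n^{O(j)}$ rational numbers $y_S$, for $S\subseteq V$ with $|S|\le2j+2$, such that:

- $y_\emptyset=1$, and $y_S=0$ whenever $S$ contains an edge;
- the matrix $(y_{S\cup T})_{|S|,|T|\le j+1}$ is positive semidefinite;
- $\sum_vy_{\{v\}}\ge n/(2k)$.

For $|S|\le j$ with $y_S>0$, put $x^S_v=y_{S\cup\{v\}}/y_S$. The $2\times2$ principal minors show that $0\le x^S_v\le1$. Define
$$P(S)=\sum_v(x^S_v)^r,\qquad\mu_S(v)=\frac{(x^S_v)^r}{P(S)},\qquad p(S)=\Pr_{u,v\sim\mu_S}[uv\in E].$$
Always $P(S)\le n$. By convexity, $P(\emptyset)\ge n(2k)^{-r}\ge2^{r/2}$.

```
BEGIN (*CONDITION*)
   S ← ∅;
   WHILE p(S) > 2^(1-r/2) DO
      add to S a vertex u with x^S_u > 0 that maximizes P(S ∪ {u});
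   OD
   OUTPUT μ_S;
END. (*CONDITION*)
```

Consider an iteration with $|S|<j$. On the support of $\mu_S$, define
$$R(u,v)=\frac{y_{S\cup\{u,v\}}}{y_S\,x^S_ux^S_v}-1.$$
This matrix is a rescaled Schur complement, so it is positive semidefinite. It equals $-1$ on edges. By the Schur product theorem, $\mathbb E_{u,v\sim\mu_S}R(u,v)^i\ge0$ for every $i$. For even $i$, this expectation is at least $p(S)$. Since $x^{S\cup\{u\}}_v=x^S_v(1+R(u,v))$,
$$\mathop{\mathbb E}_{u\sim\mu_S}\frac{P(S\cup\{u\})}{P(S)}\ge\mathop{\mathbb E}_{u,v\sim\mu_S}(1+R(u,v))^r\ge\sum_{i\text{ even}}\binom rip(S)=2^{r-1}p(S)>2^{r/2}.$$
After $j$ iterations we would have $P(S)>n(2k)^{-r}2^{jr/2}\ge n$, which is impossible. So the loop stops earlier, with $p(S)\le2^{1-r/2}$ and $\sum_v\mu_S(v)^2\le1/P(S)\le2^{-r/2}$.

We finish as Motzkin and Straus do [22]. The quantity $\Pr_{u,v\sim\mu}[u=v\text{ or }uv\in E]$ is at most $3\cdot2^{-r/2}$ for $\mu=\mu_S$. It changes affinely when mass is moved between two adjacent vertices. So one of the two can be emptied without increasing it. Repeat until the support is independent. The support then has size at least $2^{r/2}/3\ge\frac15n^{1/(2\log k+3)}$. ∎

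### 5.2 The main result

**Theorem 5.** *Let $\tau=\min\{\log n/\log(n/\Delta),\sqrt{\log n}\}$, and consider graphs of order $n$ and maximum degree at most $\Delta$.*

1. *WIS is approximable within $2^{\tau/50}/(2\Delta+2)$ in deterministic time $n^{O(\tau)}$, times a polynomial in the length of the weights.*
2. *For every $\epsilon>0$ there is $\Delta_0$ such that, for every degree bound $\Delta\ge\Delta_0$, it is hard to approximate IS within $2^{\tau(\log\Delta)^\epsilon}/\Delta$.*

**Proof of item 1.** Put $k=2^{\tau/50}$. If $k<2$ or $\alpha_w(G)\le w(V)/k$, the greedy algorithm has the stated ratio. We output the better of its solution and the one constructed below, stopping the latter computation if it exceeds its time bound. So assume $k\ge2$ and $\alpha_w(G)>w(V)/k$. In particular, $\sqrt{\log n}\ge50$.

Delete the vertices of weight below $w(V)/(2kn)$. Replace each remaining vertex $v$ by $\lceil nw_v/w(V)\rceil$ non-adjacent copies, and each edge by a complete bipartite graph. The new graph has order $n'\le2n$ and independence number at least $n/(2k)\ge n'/(4k)$. Also, $n'\ge n/(2k)\ge\sqrt n$. Each copy accounts for weight at least $w(V)/(2kn)$.

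Put $\Lambda'=\log n/\tau=\max\{\log(n/\Delta),\sqrt{\log n}\}$. Theorem 4, applied with $4k$, finds an independent set whose size $t$ satisfies
$$\log t\ge\frac{\log n}{2(2\log k+7)}-3\ge\frac{50}{18}\Lambda'-3\ge1+2\log k+\log(n/\Delta).$$
The corresponding vertices of $G$ are independent, and their weight is at least $t\,w(V)/(2kn)\ge k\,w(V)/\Delta$. ∎

**Proof of item 2.** We may assume $\epsilon<1$. Apply theorem 3 with $\epsilon/3$ and the degree bound
$$\Delta'=\min\{\Delta,\lfloor n2^{-\lceil\sqrt{\log n}\rceil}\rfloor\}.$$
If $\Delta'=\Delta$, then $\log n/\log(n/\Delta')=\tau$. Otherwise $\tau\ge\sqrt{\log n}-1$, so $\log n/\log(n/\Delta')\le2\tau$ and $n/\Delta'\le2^{\tau+3}$. In both cases, for large $\Delta_0$, it is hard to distinguish
$$\chi_f(G)\le k\qquad\text{from}\qquad\alpha(G)\le kn/\Delta,\qquad\text{where }k=2^{\tau(\log\Delta)^{\epsilon/2}}.\tag{16}$$
In the first case $\alpha(G)\ge n/k$. So any ratio above $k^2/\Delta$ separates the two cases, and $k^2<2^{\tau(\log\Delta)^\epsilon}$ for large $\Delta_0$. ∎

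If $\Delta\le n^{1-\epsilon}$, then $\tau\le1/\epsilon$. Applying item 2 with $\epsilon/2$ gives the following.

**Corollary 1.** *For every $\epsilon>0$ there is $\Delta_0$ such that, for every degree bound with $\Delta_0\le\Delta\le n^{1-\epsilon}$, it is hard to approximate IS within $2^{(\log\Delta)^\epsilon}/\Delta$.*

## 6 Induced subgraphs, chromatic sum and coloring

### 6.1 Hereditary properties of bounded chromatic number

The next theorem covers maximum $l$-colorable induced subgraph, maximum induced forest and maximum planar induced subgraph.

**Theorem 6.** *Let $\pi$ be a hereditary property satisfied by arbitrarily large graphs, and only by $l$-colorable graphs, for a fixed $l$. The weighted induced-subgraph problem for $\pi$ is approximable within $\Omega(2^{\tau/50}/(l\Delta))$ in the time of theorem 5. For every $\epsilon>0$ and every degree bound $\Delta\ge\Delta_0(\epsilon,l)$, it is hard to approximate the unweighted problem within $2^{\tau(\log\Delta)^\epsilon}/\Delta$.*

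**Proof.** Large $l$-colorable graphs contain large independent sets, so every edgeless graph satisfies $\pi$. The optimum therefore lies between $\alpha_w(G)$ and $l\alpha_w(G)$. Item 1 of theorem 5 gives the algorithm. Any ratio above $lk^2/\Delta$ separates the two cases of (16). ∎

### 6.2 Minimum chromatic sum

**Theorem 7.** *WCHS is approximable within $O(\Delta/2^{\tau/50})$ in the time of theorem 5. For every $\epsilon>0$ and every degree bound $\Delta\ge\Delta_0(\epsilon)$, it is hard to approximate CHS within $\Delta/2^{\tau(\log\Delta)^\epsilon}$.*

**Proof.** Repeatedly removing a $\rho$-approximate maximum-weight independent set, and giving it the next color, has ratio $4/\rho$ for WCHS. This is proved in [5] without weights and in [9, theorem 15] with weights. Use item 1 of theorem 5 at each step. Give weight zero to the vertices already colored, so that $n$ and $\Delta$ do not change.

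For hardness, consider the two cases of (16). If $\chi_f(G)\le k$, draw independent sets repeatedly from the corresponding distribution. Color each vertex with the index of the first set that contains it. The expected sum of the colors is at most $kn$.

If $\alpha(G)\le kn/\Delta$, order the vertices by their color in any proper coloring. The $i$th vertex has color at least $i/\alpha(G)$, so the sum is at least $n\Delta/(2k)$. Hence any ratio below $\Delta/(2k^2)$ separates the two cases. ∎

### 6.3 Few colors against small independent sets

The last consequence does not mention the degree.

**Theorem 8.** *Let $a,b\in(0,1)$. Consider the task of distinguishing graphs with $\chi(G)\le2^{(\log n)^a}$ from graphs with $\alpha(G)\le2^{(\log n)^b}$. It is solvable in deterministic quasi-polynomial time if $a+b<1$, and it is hard if $a+b>1$.*

**Proof.** Suppose $a+b<1$. On a graph of the first kind, theorem 4 finds an independent set of size $2^{\Omega((\log n)^{1-a})}$. For large $n$ this exceeds $2^{(\log n)^b}$.

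Suppose $a+b>1$. By decreasing $b$ slightly, we may assume that it is rational. Apply theorem 3 with $\epsilon<\min\{b,a+b-1\}$ and a degree bound satisfying $\log(n/\Delta)=\frac12(\log n)^b+O(1)$. In its first case,
$$\log\chi(G)\le\log\chi_f(G)+\log(1+\ln n)=O((\log n)^{1-b+\epsilon}),$$
which is at most $(\log n)^a$ for large $n$. In its second case, $\alpha(G)\le100(n/\Delta)\log n\le2^{(\log n)^b}$. ∎

In particular, for every $\epsilon>0$ it is hard to color a $2^{(\log n)^\epsilon}$-colorable graph with $n^{1-\epsilon}$ colors, and even to find in it an independent set of size $n^\epsilon$.
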